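\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\mB}{\mat{B}}
\newcommand{\mG}{\mat{G}}
\newcommand{\mH}{\mat{H}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mJ}{\mat{J}}
\newcommand{\mM}{\mat{M}}
\newcommand{\mO}{\mat{O}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mS}{\mat{S}}
\newcommand{\mX}{\mat{X}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\mSig}{\mat{\Sigma}}
\newcommand{\mGam}{\mat{\Gamma}}
\newcommand{\mDel}{\mat{\Delta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
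\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Large-System Analysis of Multiuser Detection with Fixed Gaussian
Signatures and Frames of Any Length: A Dimension-Free Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a CDMA channel in which $K$ independent users keep the same Gaussian
random signatures, of length $N$, over a frame of $T$ symbols. The frame of each
user has an arbitrary distribution of bounded power that does not depend on the
signatures. It may therefore contain any code and any activity process. We prove
that the mutual information per symbol is within $O(N^{-1/8})$ of the minimum of
a free energy whose variable is a $T\times T$ multiuser efficiency matrix. The
constant depends only on the load and the signal-to-noise ratio, so the formula
holds even when codewords are far longer than the number of users. We also prove
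a decoupling principle for the mutual information of a single user, with the same
uniformity. The free energy always has a least minimizer, which inherits the
symmetries of the inputs. This reduces the formula to a scalar one for scrambled
and interleaved codes and, in long frames, for BPSK with stationary activity.
Finally, for scrambled and interleaved or sufficiently symmetric codes, we find
the maximum load at which the equivocation per symbol vanishes.
\end{abstract}

\newpage
\section{Introduction}

A multiple-access receiver seldom works one symbol at a time. Users stay active
for many symbols and encode their data over long blocks, so each of them
contributes a long vector with dependent entries. Tauste Campo, Guill\'en i
F\`abregas and Biglieri \cite{TGB} used the replica method
\cite{Tan02,Guo05} to study joint detection of activity and data in Code Division
Multiple Access (CDMA). In their model the signatures are fixed over the frame,
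while activity and data are drawn afresh at every symbol. They point to two
extensions: Markovian activity \cite{Big08}, and activity that persists over
coded blocks \cite{TG10}.

Coded systems raise a question about the order of limits. Large-system analysis
lets the number of users $K$ grow while the signal of each user has a fixed
dimension. Coding theory lets the frame length $T$ grow first, and in practice
$T$ is often much larger than $K$. When $T\gg K$, the usual reasons for
decoupling no longer apply. The overlap between two replicas is a $T\times T$
matrix of rank at most $K$, so it cannot concentrate around a well-conditioned
matrix. The interference is a sum of only $K$ vectors in $\RR^T$, with the same
coefficients at every symbol, and the codes may share algebraic structure.

Our goal is to show that the order of limits does not matter. We assume Gaussian
signatures and independent users of bounded power, whose inputs do not depend on
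the signatures. Under these assumptions we prove the replica formula for the
mutual information, with an error bound that involves neither $T$ nor the input
distributions. With the same uniformity, we prove that the mutual information of
any one user is that of a Gaussian channel, up to a small change in the spreading
gain. The multiuser efficiency is now a matrix, and we show that it can be chosen
to respect every symmetry of the inputs. This gives conditions under which the
scalar equation of \cite{TGB} remains valid for inputs with memory, and leads to
a formula for the maximum load of a coded system.

Section~\ref{sec:model} describes the model and earlier work.
Section~\ref{sec:main} states the three main theorems.
Section~\ref{sec:load} applies them to correlated activity and to coded users,
and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

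The received frame is the $N\times T$ matrix
\begin{equation}\label{eq:model}
\mY=\sqrt\gamma\,\mS\mB+\mZ .
\end{equation}
The signature matrix $\mS\in\RR^{N\times K}$ has i.i.d.\ $\N(0,1/N)$ entries and
is known to the receiver. The noise $\mZ$ has i.i.d.\ $\N(0,1)$ entries. The
signal-to-noise ratio (SNR) is $\gamma>0$ and the load is $\beta\triangleq K/N$.

Row $k$ of $\mB$ is the frame $b_k\in\RR^T$ of user $k$. The receiver may also
know side information $\theta_k$ about this user, such as its interleaver,
scrambling sequence or fading. We write $\Theta=(\theta_1,\dots,\theta_K)$. Our
only assumptions on the inputs are the following:
\begin{itemize}
\item the pairs $(b_k,\theta_k)$, the matrix $\mS$ and the noise $\mZ$ are
mutually independent;
\item $\EE|b_k|^2\le T$ for every $k$.
\end{itemize}
The users need not be identically distributed. An inactive user transmits zeros.
The model of \cite{TGB} is the case in which $b_k$ has i.i.d.\ entries in
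$\{-1,0,+1\}$. The quantity of interest is
\[
\Ic\triangleq\frac1{KT}\,I(\mB;\mY\mid\mS,\Theta).
\]

Information is measured in nats. We write $|\cdot|$ for the Euclidean or
Frobenius norm, $\|v\|\triangleq(\EE|v|^2)^{1/2}$, and $\preceq$ for the positive
semidefinite order.

\subsection{The decoupling principle}

For a $T\times T$ matrix $\mQ\succeq0$ and an independent
$\xi\sim\N(0,\mI)$, define the single-user quantities
\[
I_k(\mQ)\triangleq I(b_k;\mQ^{1/2}b_k+\xi\mid\theta_k),\qquad
\bar I(\mQ)\triangleq\frac1{KT}\sum_{k=1}^KI_k(\mQ).
\]
The function $I_k$ is continuous, nondecreasing and concave. Its gradient is
$\frac12\mM_k(\mQ)$, where $\mM_k$ is the minimum mean-square error (MMSE) matrix
of this channel \cite{GSV,RPD}. The \emph{free energy} of a matrix $\mH\succ0$ is
\begin{equation}\label{eq:free}
\F(\mH)\triangleq\bar I(\gamma\mH)+\frac{\psi(\mH)}{2\beta T},\qquad
\psi(\mH)\triangleq\tr\mH-T-\ln\det\mH .
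\end{equation}
Since $\psi$ is nonnegative with compact sublevel sets, $\F$ attains its minimum.
Every minimizer solves the fixed-point equation
\begin{equation}\label{eq:fp}
\mH^{-1}=\mI+\beta\gamma\,\frac1K\sum_{k=1}^K\mM_k(\gamma\mH),
\end{equation}
and hence satisfies $\mH\preceq\mI$. For $T=1$, \eqref{eq:fp} is the equation for
the multiuser efficiency $\eta$ in \cite{Tan02,Guo05,TGB}. The decoupling
principle asserts that $\Ic$ approaches $\min\F$, and that each user sees a
Gaussian channel of SNR $\eta\gamma$.

\subsection{A note on earlier results}

For $T=1$, Korada and Macris \cite{KM} proved the upper bound on $\Ic$ for binary
inputs. The full formula was proved in \cite{RP16,BDMK} under conditions on the
fixed points, and in \cite{BKMMZ} without them. Vector symbols of fixed dimension
are treated by the replica method in \cite{ZBK}, and rigorously, under technical
hypotheses, in \cite{Aubin}. In related matrix estimation problems the dimension
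of the order parameter has been allowed to grow slowly with the system size
\cite{Ree20,BKR}.

Coded multiuser systems have been studied through the replica method and through
the state evolution of iterative decoders \cite{TS03,CMT,TG10,LHV,Cak26}. We know
of no earlier proof of the replica formula for \eqref{eq:model} that covers
general inputs when $T$ is comparable to $K$ or larger.

\section{Large-system multiuser efficiency}\label{sec:main}

Our main result is a bound valid for every finite system.

\begin{thm}\label{thm:main}
There is a nondecreasing function $c:(0,\infty)\to(0,\infty)$ such that, for all
$N,K,T,\gamma$ and all inputs as in Section~\ref{sec:model},
\begin{equation}\label{eq:main}
-c(\beta\gamma)\Bigl(1+\frac1\beta\Bigr)N^{-1/8}
\;\le\;\Ic-\min_{\mH\succ0}\F(\mH)\;\le\;\gamma N^{-1/2}.
\end{equation}
Moreover, if $\Ic(\mS)$ is the mutual information per symbol for a given
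signature matrix, then
\[
\Pr\{|\Ic(\mS)-\Ic|>\delta\}\le2e^{-K^2\delta^2/(2\gamma)}
\qquad\text{for all }\delta>0 .
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The upper bound is an interpolation argument in the spirit of \cite{KM}. For the
lower bound we grow the system, adding users and chips in proportion. This is the
scheme of Aizenman, Sims and Starr \cite{ASS}, applied to inference in \cite{LM}.
It does not require the efficiency matrix to concentrate. It does require the
unpredictable part of one received chip to behave like a Gaussian vector in
$\RR^T$.

The next lemma supplies this property, and it is the main new ingredient. It
takes the place of the conditional central limit theorem \cite{Ree17} used in
\cite{RP16} for $T=1$. We write $J$ for Fisher information, and $I_x(\mQ)$ for
the single-user mutual information of an input $x$.

\begin{lem}\label{lem:gauss}
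Let $\mX$ be any random matrix with $T$ columns, and let $\Theta$ be side
information that determines its number of rows. Assume
$\sigma^2\EE|\mX|^2\le pT$. A \emph{chip} is a pair $(a,u)$ with
\[
u=\mX^\top a+z,\qquad a\sim\N(0,\sigma^2\mI),\quad z\sim\N(0,\mI),
\]
where $a$ and $z$ are drawn afresh for each chip. Let $j$ be an independent random
integer with $\Pr\{j=i\}\le1/n$ for all $i$, where $n\ge64$. Let $\Dc$ consist of
$\Theta$, $j$ and $j$ chips, and let $(a,u)$ be one more chip.

Then there is a random matrix $\mH\succ0$ such that
\begin{align}
h(u\mid\Dc,a)-h(z)&\ge-\tfrac12\EE\ln\det\mH-Cn^{-1/6}T,\label{eq:La}\\
J(u\mid\Dc,a)&\ge\EE\tr\mH-Cn^{-1/6}T,\label{eq:Lb}\\
I(x;x+u\mid\Dc,a)&\ge\EE\,I_x(\mH)-Cn^{-1/6}T.\label{eq:Lc}
\end{align}
The last bound holds for every square-integrable $x$ that is independent of all
the other variables. The constant $C$ depends only on $p$.
\end{lem}
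\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

The idea is that two new chips are almost independent given $\Dc$, and so are
their sum and difference. This forces the score function of a chip to be almost
additive. An additive score is linear, and a linear score means a Gaussian law.
Every step can be carried out in mean square, at no cost in the dimension.

Several parts of this argument have earlier sources. The use of a random number
of observations to remove correlations appears in \cite{Mon08}. Geng and Nair
\cite{GN} use sums and differences to establish Gaussianity. Hermite expansions of
almost additive scores appear in the entropic central limit theorem of Barron
\cite{Bar86}, following Brown. Approximation by Gaussian mixtures in high
dimension is studied in \cite{ELS}. Polyanskiy and Wu \cite{PW} use
transportation distances to replace interference by Gaussian noise.

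We turn to the minimizers of $\F$. This function is not convex in general, so its
minimizers could conceivably be incomparable matrices that all break the symmetry
of the inputs. The next theorem excludes this.

\begin{thm}\label{thm:least}
The free energy has a minimizer $\mH_\star$ such that $\mH_\star\preceq\mH$ for
every minimizer $\mH$. For given inputs and load, the minimizer is unique for all
but countably many $\gamma$. If $\mO$ is an orthogonal matrix with
$\bar I(\mO\mQ\mO^\top)=\bar I(\mQ)$ for all $\mQ$, then $\mO$ commutes with
$\mH_\star$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:least}.
\end{IEEEproof}

We call $\mH_\star$ the \emph{multiuser efficiency matrix}, and a matrix $\mO$ as
in the theorem a \emph{symmetry} of the inputs.

To state a decoupling principle that also holds at phase transitions, we let the
number of chips vary while their energy stays fixed. Let $\mQ(m)$ be the least
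minimizer of
\begin{equation}\label{eq:Qm}
\sum_{k=1}^KI_k(\mQ)+\frac m2\,\psi\Bigl(\frac{N\mQ}{m\gamma}\Bigr).
\end{equation}
Up to scaling this is \eqref{eq:free} at load $K/m$ and SNR $m\gamma/N$. In
particular, $\mQ(N)=\gamma\mH_\star$.

\begin{thm}\label{thm:dec}
Add to \eqref{eq:model} one more user, with its own Gaussian signature and any
input $(b_0,\theta_0)$ as in Section~\ref{sec:model}. Let $\mY,\mS,\Theta$ now
include this user. For every integer $1\le\ell\le N/2$,
\begin{equation}\label{eq:dec}
I_0(\mQ(N-\ell))-\frac{CN^{7/8}}{\ell}\,T
\le I(b_0;\mY\mid\mS,\Theta)\le
I_0(\mQ(N+\ell))+\frac{CN^{7/8}}{\ell}\,T,
\end{equation}
where $C$ depends only on upper bounds for $\beta$ and $\gamma$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:dec}.
\end{IEEEproof}

With $\ell$ of order $N^{15/16}$, the relative change of the spreading gain and
the error per symbol are both $O(N^{-1/16})$. The two Gaussian channels in
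\eqref{eq:dec} do not depend on the input of the added user. The theorem applies
to any user of a given system, by regarding the others as the $K$ interferers.

\section{Scalar Efficiency and Maximum System Load}\label{sec:load}

\subsection{Reduction to the scalar fixed-point equation}

\begin{definition}
The inputs are \emph{isotropic} if their symmetries have no common invariant
subspace other than $\{0\}$ and $\RR^T$.
\end{definition}

Two examples are of interest.
\begin{enumerate}
\item Each user applies its own uniformly random sign changes and permutation to
its frame, and the receiver knows them. Every signed permutation is then a
symmetry, whatever the codes and the activity processes.
\item Each user is either silent for the whole frame or sends, in binary
phase-shift keying (BPSK), a uniform word of a common binary linear code. The code
has a transitive automorphism group, and no two coordinates agree in all
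codewords. No scrambling or interleaving is used. Sign changes by codewords are
symmetries, so an invariant subspace is spanned by coordinate vectors.
Transitivity then gives isotropy. Reed--Muller codes of positive order are of this
type.
\end{enumerate}

\begin{cor}\label{cor:scalar}
Consider isotropic systems with fixed $\gamma$, $N\to\infty$,
$K/N\to\beta\in(0,\infty)$ and arbitrary $T=T(N)$. Suppose that
$\bar I(s\mI)\to i(s)$ for every $s\ge0$. Then
\begin{equation}\label{eq:scalar}
\Ic\to\min_{0<\eta\le1}\Bigl\{i(\eta\gamma)+\frac{\eta-1-\ln\eta}{2\beta}\Bigr\}.
\end{equation}
If the minimizer $\eta$ is unique, then any added user as in
Theorem~\ref{thm:dec} satisfies
\[
\frac1T\bigl[I(b_0;\mY\mid\mS,\Theta)-I_0(\eta\gamma\mI)\bigr]\to0 .
\]
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:least}, the eigenspaces of $\mH_\star$ and of $\mQ(m)$ are
invariant under all symmetries. These matrices are therefore multiples of $\mI$.
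The functions $\bar I(s\mI)$ and $I_0(s\mI)/T$ are $\frac12$-Lipschitz in $s$, so
the convergence to $i$ is locally uniform. Theorem~\ref{thm:main} now gives
\eqref{eq:scalar}. If $\eta$ is unique and $\ell=\lceil N^{15/16}\rceil$, the
scalars defining $\mQ(N\pm\ell)$ tend to $\eta\gamma$, and Theorem~\ref{thm:dec}
gives the second claim.
\end{IEEEproof}

The next result covers Markovian activity without interleaving.

\begin{cor}\label{cor:stat}
Let the users have independent copies of a stationary activity process, and send
independent equiprobable BPSK symbols when active. Let
$i(s)\triangleq\lim_{T\to\infty}\bar I(s\mI)$. Then \eqref{eq:scalar} holds when
$N$ and $T$ tend to infinity in any manner, with $K/N\to\beta\in(0,\infty)$.
\end{cor}
\begin{IEEEproof}
The limit $i$ exists by subadditivity. Taking $\mH=\eta\mI$ in
Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, note that all sign changes are symmetries, so $\mH_\star$ is
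diagonal. Let $\bar I^{\rm c}$ correspond to frames that have undergone
independent, uniform and known cyclic shifts. These inputs are isotropic, and
$\bar I^{\rm c}(s\mI)=\bar I(s\mI)$.

Fix $L$ and a diagonal $\mQ$, and cut the frame into blocks of length $L$. Let
$\Sigma_L$ be the sum of the single-user mutual informations of the complete
blocks of the unshifted input. Given the shift, at most one block contains the
point where the frame wraps around, and at most one block is incomplete. Hence
$T\bar I^{\rm c}(\mQ)\le\Sigma_L+2L\ln3$.

By data processing, the divergence between the joint law of the output blocks and
the product of their laws is at most the same divergence for the input blocks.
Hence $T\bar I(\mQ)\ge\Sigma_L-T\epsilon_L$, where $\epsilon_L$ is the entropy per
symbol of one block minus the entropy rate. It follows that $\F(\mH_\star)$ is at
least the minimum free energy of the shifted inputs, less
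$\epsilon_L+2L\ln3/T$. That minimum is attained at a multiple of $\mI$. Let
$N,T\to\infty$ and then $L\to\infty$, so that $\epsilon_L\to0$.
\end{IEEEproof}

We can also compare fixed signatures with signatures that change at every symbol.

\begin{cor}\label{cor:long}
Suppose $\mH_\star$ is diagonal, as it is for isotropic inputs and for independent
equiprobable BPSK data under any activity process. Then \eqref{eq:main} also holds
when $\mS$ is redrawn independently at every symbol.
\end{cor}
\begin{IEEEproof}
See the end of Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Maximum system load with coded users}

Let each user be active for the whole frame with probability $\alpha\in(0,1]$. An
active user sends a uniform word $x$ of a code of length $T$, whose words have
energy at most $T$. Assume that, as $T\to\infty$, the rate tends to
$R\in(0,\infty)$ and $I_x(s\mI)/T$ tends to a limit $i_{\rm c}(s)$ for every $s$.
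We write $\mathsf H$ for entropy.

\begin{cor}\label{cor:load}
Let the users be identically distributed and as in one of the two examples above.
Let $N,T\to\infty$ in any manner, with $K/N\to\beta\in(0,\infty)$. Then
$\mathsf H(\mB\mid\mY,\mS,\Theta)=o(KT)$ if and only if
\begin{equation}\label{eq:bmax}
\beta\le\beta_{\max}\triangleq\frac1\alpha\,
\inf_{\substack{0<\eta\le1\\ i_{\rm c}(\eta\gamma)<R}}\;
\frac{\eta-1-\ln\eta}{2\,(R-i_{\rm c}(\eta\gamma))}.
\end{equation}
If $\beta<\beta_{\max}$, then also $\mathsf H(b_k\mid\mY,\mS,\Theta)=o(T)$ for
each user.
\end{cor}
\begin{IEEEproof}
The activity of a user carries at most $\ln2$ nats. Hence $i=\alpha i_{\rm c}$ and
$\mathsf H(b_k\mid\theta_k)/T\to\alpha R$. By \eqref{eq:scalar}, the equivocation
per symbol tends to
\[
\max_{0<\eta\le1}\Bigl\{\alpha\bigl(R-i_{\rm c}(\eta\gamma)\bigr)
-\frac{\eta-1-\ln\eta}{2\beta}\Bigr\},
\]
which is zero exactly when \eqref{eq:bmax} holds. If $\beta<\beta_{\max}$, then
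$i_{\rm c}(\gamma)=R$ and $\eta=1$ is the only maximizer. The second part of
Corollary~\ref{cor:scalar} then gives $I(b_k;\mY\mid\mS,\Theta)/T\to\alpha R$.
\end{IEEEproof}

The maximum load is thus determined by the behavior of the code on the
single-user Gaussian channel. The activity rate enters only through the actual
load $\alpha\beta$. For Reed--Muller codes the result is explicit. Let $C_2(s)$ be
the capacity of the BPSK-input Gaussian channel of SNR $s$.

\begin{cor}\label{cor:rm}
In the setting of Corollary~\ref{cor:load}, let all users employ the same
Reed--Muller code, of limiting rate $R\in(0,\ln2)$, without scrambling or
interleaving. The equivocation per symbol vanishes if and only if
\begin{equation}\label{eq:rm}
R\le\min_{0<\eta\le1}\Bigl\{C_2(\eta\gamma)+\frac{\eta-1-\ln\eta}{2\alpha\beta}\Bigr\}.
\end{equation}
No BPSK codes chosen independently of the signatures have vanishing equivocation
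per symbol at a larger common rate.
\end{cor}
\begin{IEEEproof}
Reed--Muller codes have vanishing bit error probability on every binary memoryless
symmetric channel whose capacity exceeds $R$ \cite{RPRM}. By Fano's inequality,
$i_{\rm c}(s)=R$ whenever $C_2(s)>R$.

The difference $TC_2(s)-I_x(s\mI)$ is the divergence between the output law and
the product of its marginals. It is therefore nonnegative and nondecreasing in
$s$. By continuity, $i_{\rm c}=\min\{R,C_2\}$, a known property of good codes
\cite{PSS}. Substitution in \eqref{eq:bmax} gives \eqref{eq:rm}.

Any BPSK code satisfies $I_x(s\mI)\le TC_2(s)$. The last claim follows from the
upper bound in \eqref{eq:main} with $\mH=\eta\mI$.
\end{IEEEproof}

The right-hand side of \eqref{eq:rm} is Tanaka's formula \cite{Tan02} at load
$\alpha\beta$.

\section{Conclusions}\label{sec:concl}

For independent users and fixed Gaussian signatures, the replica formula holds
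uniformly in the frame length and in the inputs. So does the decoupling of
single-user mutual information. The limits of many users and of long codewords
can therefore be taken in either order. Memory in the inputs turns the multiuser
efficiency into a matrix, and symmetry reduces it to a scalar in the cases of
Section~\ref{sec:load}.

Our results concern mutual information and equivocation, and we have not derived
error probabilities. The exponent $1/8$ has not been optimized. The lower bound
uses the rotation invariance of Gaussian signatures and their independence from
the inputs. We leave open whether it holds uniformly in $T$ for binary signatures,
or for codes designed with knowledge of $\mS$.

\appendices

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We first recall some standard facts. Let $U\in\RR^T$ be the sum of a
square-integrable vector and an independent $w\sim\N(0,\nu\mI)$. Let $\mSig$ be its
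covariance and $\rho=-\nabla\ln p_U$ its score. Put $\mJ=\EE\rho\rho^\top$ and
$J=\tr\mJ$.
\begin{itemize}
\item[(F1)] We have $\rho(U)=\EE[w\mid U]/\nu$, $\EE\rho=0$,
$\EE\rho\,(U-\EE U)^\top=\mI$ and $\mJ\preceq\mI/\nu$. Adding an independent vector
to $U$ does not increase $\mJ$. Moreover $\partial h(U)/\partial\nu=J/2$ (de
Bruijn), and $h(U)\ge\frac12\ln\det(2\pi e\mJ^{-1})$ (Stam). See \cite{DCT}.
\item[(F2)] If $U'$ has a density and a finite second moment, then
$h(U')-h(U)\le\sqrt{J(U)}\,W_2(U,U')$, where $W_2$ is the quadratic Wasserstein
distance. This is the HWI inequality for Lebesgue measure \cite{OV,Vil}.
\item[(F3)] For $\xi\sim\N(0,\mI)$, we have $W_2^2(U,\xi)\le2D(P_U\|P_\xi)$
\cite{Tal}.
\end{itemize}

Set
\[
\epsilon\triangleq n^{-1/6}\le\tfrac12,\qquad \nu\triangleq1+\epsilon,\qquad
\kappa\triangleq\sqrt{1-\epsilon^2}.
\]
Add independent $\N(0,\epsilon\mI)$ noise to $u$. This gives $U=\mX^\top a+w$ with
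$w\sim\N(0,\nu\mI)$. We write $\omega=(a,w)$ and call $o=o(\omega)=(a,U)$ a
\emph{degraded chip}. For fixed $\mX$, the map $\omega\mapsto o(\omega)$ is linear.
Let $o'=(a',\mX^\top a'+z')$ be a further ordinary chip.

\emph{Step 1: one more chip has little effect.} By (F1), the scores of $U$ given
$(\Dc,a)$ and given $(\Dc,a,o')$ are
\[
\rho(o)=\nu^{-1}\EE[w\mid\Dc,o],\qquad \rho'=\nu^{-1}\EE[w\mid\Dc,o',o].
\]
Let $\Dc_i$ consist of $\Theta$ and $i$ chips. The sequence
$\nu^{-1}\EE[w\mid\Dc_i,o]$ is a martingale in $i$, and the mean squares of its
increments sum to at most $T$. Given $j=i$, the difference $\rho'-\rho(o)$ has the
law of the increment from $i$ to $i+1$. Therefore
\begin{equation}\label{eq:pin}
\|\rho'\|^2-\|\rho(o)\|^2=\|\rho'-\rho(o)\|^2\le T/n=\epsilon^6T .
\end{equation}
In the same way, the chain rule and data processing give
\begin{equation}\label{eq:pinI}
I(U;o'\mid\Dc,a)\le\frac1n\,I(U;\mX\mid\Theta,a)\le\frac{pT}{2n}.
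\end{equation}

\emph{Step 2: the score is almost linear in $\omega$.} Let $\omega_1,\omega_2$ be
independent copies of $\omega$. Put $\omega_3=(\omega_1+\omega_2)/\sqrt2$,
$\omega_4=(\omega_1-\omega_2)/\sqrt2$ and $o_i=o(\omega_i)$. The pair $(o_3,o_4)$
carries the same information as $(o_1,o_2)$, and $(\omega_3,\omega_4)$ has the same
law as $(\omega_1,\omega_2)$.

Let $r_i=\nu^{-1}\EE[w_i\mid\Dc,o_1,o_2]$, so that $r_3=(r_1+r_2)/\sqrt2$. A
degraded chip is obtained from an ordinary one by adding independent noise. Hence
\eqref{eq:pin} gives $\|r_i-\rho(o_i)\|\le\epsilon^3\sqrt T$ for $i=1,2,3$, and
\begin{equation}\label{eq:add}
\Bigl\|\rho(o_3)-\frac{\rho(o_1)+\rho(o_2)}{\sqrt2}\Bigr\|
\le(1+\sqrt2)\,\epsilon^3\sqrt T .
\end{equation}

Now condition on $(\mX,\Dc)$. The vectors $\omega_1,\omega_2$ remain independent
and Gaussian. Expand $\rho(o(\omega))=\sum_{d\ge0}\rho_d(\omega)$, where $\rho_d$ is
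the Hermite component of degree $d$. Components of different degrees are
orthogonal, and
$\EE\,\rho_d(\omega_3)^\top\rho_d(\omega_1)=2^{-d/2}\|\rho_d\|^2$. The square of the
left-hand side of \eqref{eq:add} therefore equals
\[
(\sqrt2-1)^2\|\rho_0\|^2+\sum_{d\ge2}2\bigl(1-2^{(1-d)/2}\bigr)\|\rho_d\|^2 .
\]
Every coefficient here is at least $(\sqrt2-1)^2$. Since
$(1+\sqrt2)/(\sqrt2-1)<6$, we obtain
\begin{equation}\label{eq:lin}
\rho(o(\omega))=\mat La+\mGam w+R(\omega),\qquad \|R\|\le6\epsilon^3\sqrt T,
\end{equation}
with matrices $\mat L$ and $\mGam$ that depend on $(\mX,\Dc)$.

\emph{Step 3: the score is almost affine in $U$.} The coefficients in
\eqref{eq:lin} depend on the unknown $\mX$. We remove this dependence by revealing
a little more. Let $g\sim\N(0,\kappa^2\epsilon\mI)$ be independent, and define
\[
V\triangleq\epsilon U+g,\qquad \Wc\triangleq(\Dc,a,o',V).
\]
Consider $\omega_\pm=\kappa(a',z')\pm(\epsilon a,\epsilon w+g)$. Since
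$\kappa^2+\epsilon^2=1$ and $\kappa^2+\epsilon^2\nu+\kappa^2\epsilon=\nu$, each of
$\omega_\pm$ has the law of $\omega$, given $(\mX,\Dc)$. Moreover
$o(\omega_\pm)=\kappa o'\pm(\epsilon a,V)$ is a function of $\Wc$. So is
\[
q\triangleq\tfrac12\bigl[\rho(o(\omega_+))-\rho(o(\omega_-))\bigr].
\]
By \eqref{eq:lin},
\begin{equation}\label{eq:q}
q=\epsilon\rho(o)-\epsilon R(\omega)+\mGam g+\tfrac12\bigl[R(\omega_+)-R(\omega_-)\bigr].
\end{equation}

Next let $g'\sim\N(0,\epsilon\mI)$ be independent, so that $(a',z'+g')$ also has
the law of $\omega$. Define
\[
\hat\mGam\triangleq\epsilon^{-1}\,\EE_{g'}\bigl[\rho(o'+(0,g'))\,g'^\top\bigr],
\]
which is a function of $(\Dc,o')$. By \eqref{eq:lin},
$\hat\mGam-\mGam=\epsilon^{-1}\EE_{g'}[R(a',z'+g')\,g'^\top]$. Bessel's inequality
gives $\EE|\hat\mGam-\mGam|^2\le\|R\|^2/\epsilon$. As $g$ is independent of
$\hat\mGam-\mGam$, it follows that $\|(\hat\mGam-\mGam)g\|\le\|R\|$. Substituting
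$g=V-\epsilon U$ in \eqref{eq:q}, we find
\begin{equation}\label{eq:aff}
\bigl\|\epsilon\rho(o)-q+\hat\mGam(V-\epsilon U)\bigr\|\le(2+\epsilon)\|R\|
\le15\,\epsilon^3\sqrt T .
\end{equation}

By Bayes' rule, the score of $U$ given $\Wc$ is
\begin{equation}\label{eq:rW}
\rho_\Wc=\rho'-(V-\epsilon U)/\kappa^2=\rho'-g/\kappa^2 .
\end{equation}
By \eqref{eq:pin}, \eqref{eq:aff} and \eqref{eq:rW}, the $L^2$ distance from
$\rho_\Wc$ to some affine function of $U$, with coefficients depending only on
$\Wc$, is at most $16\epsilon^2\sqrt T$.

\emph{Step 4: the conditional law is almost Gaussian.} Define
\[
\mSig\triangleq\Cov(U\mid\Wc),\qquad \mH\triangleq\mSig^{-1},\qquad
\mJ\triangleq\EE[\rho_\Wc\rho_\Wc^\top\mid\Wc].
\]
Then $\EE\tr\mSig\le(p+2)T$. The law of $U$ given $\Wc$ is a mixture of Gaussian
laws with common precision $1/\nu+\epsilon/\kappa^2=1/\kappa^2$. Hence (F1)
applies to it, and $\mJ\preceq\mI/\kappa^2\preceq\frac43\mI$.

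By (F1), the best affine approximation of $\rho_\Wc$ given $\Wc$ is
$\mH(U-\EE[U\mid\Wc])$, and its error covariance is $\mJ-\mH$. Step~3 thus gives
\[
\mJ\succeq\mH,\qquad \EE\tr(\mJ-\mH)\le256\,\epsilon^4T .
\]
Given $\Wc$, let $G$ be Gaussian with the same mean and covariance as $U$. Let $D$
be the divergence of the conditional law of $U$ from that of $G$. By Stam's
inequality, and by concavity of $\ln\det$ at the point $\mH+\epsilon^2\mI$,
\[
2D\le\ln\det\mJ-\ln\det\mH
\le\ln\det(\mI+\epsilon^2\mSig)+\epsilon^{-2}\tr(\mJ-\mH).
\]
Since $\ln\det(\mI+\epsilon^2\mSig)\le\epsilon^2\tr\mSig$, we conclude that
\begin{equation}\label{eq:D}
\EE D\le C\epsilon^2T .
\end{equation}

\emph{Step 5: the three inequalities.} By de Bruijn's identity and conditioning,
\[
h(u\mid\Dc,a)+\frac{\epsilon T}2\ge h(U\mid\Dc,a)\ge h(U\mid\Wc)
=h(z)-\tfrac12\EE\ln\det\mH-\EE D .
\]
This proves \eqref{eq:La}.

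The vector $g$ is independent of $\rho'$, so \eqref{eq:rW} gives
$\EE\tr\mJ=\|\rho'\|^2+\epsilon T/\kappa^2$. Together with (F1) and
\eqref{eq:pin}, this yields
\[
J(u\mid\Dc,a)\ge\|\rho(o)\|^2\ge\EE\tr\mH-\epsilon T/\kappa^2-\epsilon^6T,
\]
which proves \eqref{eq:Lb}.

Finally, data processing and conditioning give
\begin{equation}\label{eq:c1}
I(x;x+u\mid\Dc,a)\ge h(x+U\mid\Wc)-h(U\mid\Wc)-I(U;o',V\mid\Dc,a).
\end{equation}
We have $I(U;V\mid\Dc,a,o')\le\epsilon\,\EE|U|^2/(2\kappa^2)$. With \eqref{eq:pinI},
this bounds the last mutual information in \eqref{eq:c1} by $C\epsilon T$.

Now fix the value of $\Wc$, and multiply all vectors by $\mSig^{-1/2}$. By (F3), the
images of $x+U$ and $x+G$ are at $W_2$ distance at most $\sqrt{2D}$. The image of
$x+U$ has Fisher information at most $\tr(\mSig\mJ)\le\frac43\tr\mSig$. By (F2) and
$h(U)\le h(G)$,
\[
h(x+U)-h(U)\ge h(x+G)-h(G)-\sqrt{\tfrac83\,D\tr\mSig}.
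\]
Here $h(x+G)-h(G)=I_x(\mH)$. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
the square root has mean at most $C\epsilon T$. This proves \eqref{eq:Lc}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $x_k=\sqrt\gamma\,b_k$ and $p=\beta\gamma$, so that
$\sum_k\EE|x_k|^2\le pNT$. Write
\[
F=KT\,\Ic,\qquad
G=KT\min\F=\min_{\mH\succ0}\Bigl\{\sum_kI_k(\gamma\mH)+\frac N2\psi(\mH)\Bigr\}.
\]
Both numbers lie in $[0,pNT/2]$. In this appendix, $C$ depends only on an upper
bound for $p$. All mutual informations are conditioned on the signatures and the
side information.

\emph{Upper bound.} Let $\mH\preceq\mI$ be a minimizer. Suppose the receiver sees
the first $j$ rows of $\mY$, and also each $x_k$ through a separate Gaussian
channel with matrix SNR $v\mH/N$. Let $f(j,v)$ be the resulting mutual
information, and $\mM(j,v)$ the sum of the MMSE matrices of the $x_k$. By the
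I-MMSE relation, $f$ is concave in $v$ and
\[
\partial_vf=\tr(\mH\mM)/(2N)\in[0,pT/2].
\]
The error in predicting the next row has covariance $\mI+\mM/N$. The Gaussian
entropy bound and the inequality $\ln\det(\mH\mSig)\le\tr(\mH\mSig)-T$ give
\begin{equation}\label{eq:row}
f(j+1,v)-f(j,v)\le\tfrac12\ln\det(\mI+\mM/N)\le\tfrac12\psi(\mH)+\partial_vf(j,v).
\end{equation}
By concavity,
\[
f(j+1,v)-f(j,v+1)\le\tfrac12\psi(\mH)+\partial_vf(j,v)-\partial_vf(j,v+1).
\]
Take $v=N-j-1+v_0$, with $v_0$ uniform on $[0,\sqrt N]$. The mean of the last
difference is at most $pT/(2\sqrt N)$. Summing over $j=0,\dots,N-1$ gives
\[
F\le\EE f(N,v_0)\le\EE f(0,N+v_0)+\frac N2\psi(\mH)+\frac{pT\sqrt N}2 .
\]
By independence, $f(0,N)=\sum_kI_k(\gamma\mH)$. Hence $F\le G+pT\sqrt N$, which is
the upper bound in \eqref{eq:main}.

\emph{Lower bound.} We may assume $N\ge256$, since otherwise the bound follows from
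$G\le pNT/2$. Let $n=\lceil N^{3/4}\rceil$. For $t\in[n/N,1]$, define a random
system by the following independent choices, all known to the receiver:
\begin{itemize}
\item for each $k$, it contains a Poisson$(t)$ number of independent copies of
$(x_k,\theta_k)$;
\item its number of chips $m$ is the sum of a Poisson$(tN)$ variable and a uniform
variable on $\{1,\dots,n\}$;
\item its signature entries are i.i.d.\ $\N(0,\sigma^2)$, with $\sigma^2=1/(tN)$.
\end{itemize}
Let $F(t)$ be its mean mutual information. Its input matrix satisfies
$\sigma^2\EE|\mX|^2\le pT$. Lemma~\ref{lem:gauss} therefore applies with $j=m-1$,
and gives a random matrix $\mH$. Because $\sqrt N\le n\le N$, we also have
\begin{equation}\label{eq:m}
\EE|m-tN|\le2n,\qquad \EE(\chi^2_m-tN)^2\le6n^2,
\end{equation}
where $\chi_m^2$ is chi-square with $m$ degrees of freedom given $m$.

For given counts, the mutual information and its derivative in $\sigma^2$ are
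bounded by polynomials in the counts. We may thus differentiate the Poisson sums
term by term:
\begin{equation}\label{eq:deriv}
F'(t)=\sum_{k=1}^KA_k+NA_{\rm chip}-\frac1tA_{\rm snr}.
\end{equation}
Here $A_k$ is the mean gain from one more copy of user $k$, and $A_{\rm chip}$ is
the mean gain from one more chip. The term $A_{\rm snr}$ is the mean of $\sigma^2$
times the derivative in $\sigma^2$. We bound the three terms in turn.

By the chain rule, $A_k$ is the mutual information between the new input $x$ and
the output. Rotate the output so that the new signature lies along the last
coordinate. This leaves the law of the other signatures and of the noise
unchanged. The first $m-1$ chips are now free of $x$, and they form $\Dc$. The last
chip is $\lambda x+u$, where $\lambda^2=\chi_m^2/(tN)$ is the energy of the new
signature. Hence
\[
A_k=I(x;\lambda x+u\mid\Dc,a,\lambda).
\]
By \eqref{eq:m}, $\|\lambda-1\|\le\|\lambda^2-1\|\le3n/(tN)$. The Fisher information
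of $\lambda x+u$ is at most $T$. By (F2), replacing $\lambda$ by $1$ therefore costs
at most $\sqrt T\,\|(\lambda-1)x\|$. We apply \eqref{eq:Lc} for each value of the
side information of the new user, and obtain
\begin{equation}\label{eq:Ak}
A_k\ge\EE\,I_k(\gamma\mH)-Cn^{-1/6}T-\frac{3n\sqrt\gamma\,T}{tN}.
\end{equation}

Let $\phi_i$ be the mean information gained from a new chip when $i$ chips have been
seen. Conditioning reduces entropy, so $\phi_i$ is nonincreasing, and
$0\le\phi_i\le pT/2$. Hence $\EE(\phi_{m-1}-\phi_m)\le pT/(2n)$. By \eqref{eq:La},
\begin{equation}\label{eq:Ac}
A_{\rm chip}=\EE\phi_m\ge-\tfrac12\EE\ln\det\mH-Cn^{-1/6}T .
\end{equation}

By the I-MMSE relation, $A_{\rm snr}$ is half the MMSE of the noiseless output,
which equals half the MMSE of the noise. By (F1) and the symmetry between chips,
for given $m$ this is $\frac m2(T-J_m)$. Here $J_m\in[0,T]$ is the Fisher information
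of one chip given the other $m-1$. Using \eqref{eq:m} and \eqref{eq:Lb},
\begin{equation}\label{eq:As}
\frac1tA_{\rm snr}\le\frac N2\,(T-\EE\tr\mH)+Cn^{-1/6}NT+\frac{nT}t .
\end{equation}

Insert \eqref{eq:Ak}--\eqref{eq:As} in \eqref{eq:deriv}, and note that
$K\sqrt\gamma=\sqrt{pKN}\le\sqrt p\,(N+K)$. This gives
\[
F'(t)\ge\EE\Bigl[\sum_kI_k(\gamma\mH)+\frac N2\psi(\mH)\Bigr]
-C(N+K)T\Bigl(n^{-1/6}+\frac n{tN}\Bigr).
\]
The expectation is at least $G$, whatever the law of $\mH$. We integrate over
$[n/N,1]$ and use $F(n/N)\ge0$ and $G\le pNT/2$. Since
$(n/N)\ln(N/n)=O(N^{-1/8})$, we get
\begin{equation}\label{eq:F1}
F(1)\ge G-C(N+K)TN^{-1/8}.
\end{equation}

It remains to remove the random counts. By \eqref{eq:m}, replacing $m$ by $N$
changes $F(1)$ by at most $pnT$. Next, the gain from adding a user can only
decrease when other independent users are present, because their signals degrade
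the output. The mutual information is therefore concave in the number of copies of
each user. These numbers are independent with mean one. Jensen's inequality,
applied to each of them in turn, gives $F(1)\le F+pnT$. With \eqref{eq:F1}, this
proves the lower bound in \eqref{eq:main}.

\emph{Concentration.} Subtracting $\EE[b_k\mid\theta_k]$ from each $b_k$ does not
change the mutual information. After this centering, independence gives
$\EE|(\mS-\mS')\mB|^2\le T|\mS-\mS'|^2$ for fixed matrices $\mS,\mS'$. Apply (F2) in
dimension $NT$, where the output has Fisher information at most $NT$:
\[
KT\,|\Ic(\mS)-\Ic(\mS')|\le T\sqrt{\gamma N}\,|\mS-\mS'| .
\]
So $\Ic(\mS)$ is a $(\sqrt\gamma/K)$-Lipschitz function of the standard Gaussian
matrix $\sqrt N\mS$. The Gaussian concentration inequality completes the proof of
the theorem.

\emph{Signatures redrawn at every symbol.} We now prove Corollary~\ref{cor:long}. A
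chip has an array $a$ of independent Gaussian coefficients, and
$u_\tau=\sum_ka_{k\tau}X_{k\tau}+z_\tau$ for $\tau=1,\dots,T$. The proof of
Lemma~\ref{lem:gauss} uses only the power bound and the linearity of the signal
term in the Gaussian vector $a$. It therefore applies unchanged.

In the bound on $A_k$, we rotate each symbol separately. Then $\lambda$ becomes a
diagonal matrix, and each of its entries obeys the same $L^2$ bound, so
\eqref{eq:Ak} still holds. In \eqref{eq:row}, $\mM$ is replaced by its diagonal
part. This does not change $\tr(\mH\mM)$ when $\mH=\mH_\star$ is diagonal. The other
steps of the two bounds are the same.

\section{Proof of Theorem \ref{thm:least}}\label{app:least}

We replace the SNR by a matrix $\mG\succ0$. Define
\[
\varphi(\mG,\mQ)\triangleq\bar I(\mQ)+
\frac{\tr(\mG^{-1}\mQ)-T-\ln\det(\mG^{-1}\mQ)}{2\beta T},\qquad
g(\mG)\triangleq\min_{\mQ\succ0}\varphi(\mG,\mQ).
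\]
Consider the channel $\mS\mB\mG^{1/2}+\mZ$ with $LN$ chips and $L$ independent
copies of each user. Apply Theorem~\ref{thm:main} to the inputs $\mG^{1/2}b_k$,
suitably normalized, and substitute $\mQ=\mG^{1/2}\mH\mG^{1/2}$. This shows that the
mutual information per symbol tends to $g(\mG)$ as $L\to\infty$.

Let $\mDel\succeq0$. An observation at SNR $\mG+\mDel$ is equivalent to two
observations at SNRs $\mG$ and $\mDel$, with independent noises. The second one
adds less information when the first one is better. Passing to the limit,
\begin{equation}\label{eq:dr}
g(\mG_2+\mDel)-g(\mG_2)\le g(\mG_1+\mDel)-g(\mG_1)
\qquad\text{if }0\prec\mG_1\preceq\mG_2 .
\end{equation}

Let $\gamma'<\gamma$, and let $\mH'$ and $\mH$ be any minimizers of the free energy at
these two SNRs. For small $s>0$ we have $\gamma'\mI\preceq\gamma\mI-s\mDel$. By
\eqref{eq:dr} and the definition of $g$,
\begin{align*}
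\varphi(\gamma\mI,\gamma\mH)-\varphi(\gamma\mI-s\mDel,\gamma\mH)
&\le g(\gamma\mI)-g(\gamma\mI-s\mDel)\\
&\le g(\gamma'\mI+s\mDel)-g(\gamma'\mI)\\
&\le\varphi(\gamma'\mI+s\mDel,\gamma'\mH')-\varphi(\gamma'\mI,\gamma'\mH').
\end{align*}
Divide by $s$ and let $s\to0$. Since $\mDel\succeq0$ is arbitrary, we obtain
\begin{equation}\label{eq:order}
(\mI-\mH)/\gamma\preceq(\mI-\mH')/\gamma' .
\end{equation}

As $\gamma'\uparrow\gamma$, the matrices $\mH'$ stay in a compact sublevel set of
$\psi$. Any accumulation point $\mH_\star$ is a minimizer at $\gamma$. By
\eqref{eq:order}, $\mH_\star\preceq\mH$ for every minimizer $\mH$.

For each $\gamma$, consider the interval spanned by the values of
$\tr(\mI-\mH)/\gamma$ over all minimizers. By \eqref{eq:order}, these intervals have
disjoint interiors, so all but countably many are single points. In that case every
minimizer dominates $\mH_\star$ and has the same trace, and hence equals
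$\mH_\star$.

Finally, conjugation by a symmetry $\mO$ preserves both $\F$ and the order
$\preceq$. It must therefore fix the least minimizer.

\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}

For a list $\Pc$ of independent users, let $F(\Pc,m)$ be the total mutual information
with $m$ chips and coefficients $\N(0,\gamma/N)$. Let $G(\Pc,m)$ be the minimum of
\eqref{eq:Qm} for this list. We write $\Pc+j$ for the list with $j$ further copies of
user $0$, and define
\[
\iota(\Pc,m)\triangleq F(\Pc+1,m)-F(\Pc,m).
\]
By the chain rule, $\iota(\Pc,m)$ is the mutual information of user $0$ when the
interferers are $\Pc$. It is nondecreasing in $m$. Moreover,
\begin{equation}\label{eq:null}
\iota(\Pc,m-j)\le\iota(\Pc+j,m)\le\iota(\Pc,m).
\end{equation}
The second inequality is data processing. For the first, project the output on the
orthogonal complement of the $j$ extra signatures, as a decorrelator does
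\cite{Ver98}. By rotation invariance, the result is a system with $m-j$ chips in
which these users are absent.

From now on $\Pc$ is the original list. By Theorem~\ref{thm:main},
$|F-G|\le CN^{7/8}T$ for all lists $\Pc+j$ with $j\le N$ and all
$m\in[N/2,2N]$.

\emph{Upper bound.} By \eqref{eq:null}, $\iota(\Pc,N)\le\iota(\Pc+j,N+\ell)$ for
$0\le j<\ell$. Summing over $j$,
\begin{align*}
\ell\,\iota(\Pc,N)&\le G(\Pc+\ell,N+\ell)-G(\Pc,N+\ell)+CN^{7/8}T\\
&\le\ell\,I_0(\mQ(N+\ell))+CN^{7/8}T .
\end{align*}
The last step uses $\mQ(N+\ell)$ as a trial matrix in the first minimum.

\emph{Lower bound.} The second inequality of \eqref{eq:null} gives
\begin{equation}\label{eq:low1}
\ell\,\iota(\Pc,N)\ge G(\Pc+\ell,N)-G(\Pc,N)-CN^{7/8}T .
\end{equation}
To bound this difference, we pass to larger systems. Let $L\Pc$ contain $L$ copies
of each user. Let $F_L$ and $\iota_L$ be defined with coefficients
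$\N(0,\gamma/(LN))$. Fix a rational $\delta>0$, and take $L$ such that $\delta L$ is
an integer. The two inequalities of \eqref{eq:null} give
\begin{align*}
F_L(L\Pc+L\ell,LN)&-F_L(L\Pc,LN)\ \ge\ L\ell\;\iota_L(L\Pc,L(N-\ell))\\
&\ge\frac\ell\delta\Bigl[F_L(L\Pc+\delta L,L(N-\ell))-F_L(L\Pc,L(N-\ell))\Bigr].
\end{align*}
Divide by $L$ and let $L\to\infty$. By Theorem~\ref{thm:main},
\[
G(\Pc+\ell,N)-G(\Pc,N)\ge\frac\ell\delta\bigl[G(\Pc+\delta,N-\ell)-G(\Pc,N-\ell)\bigr]
\ge\ell\,I_0(\mQ_\delta).
\]
Here $G(\Pc+\delta,N-\ell)$ is the minimum of \eqref{eq:Qm} with the term
$\delta I_0(\mQ)$ added, and $\mQ_\delta$ attains it.

As $\delta\to0$, the matrices $\mQ_\delta$ accumulate at a minimizer of
\eqref{eq:Qm} with $m=N-\ell$. By Theorem~\ref{thm:least}, this minimizer dominates
$\mQ(N-\ell)$. Since $I_0$ is continuous and nondecreasing, the difference in
\eqref{eq:low1} is at least $\ell\,I_0(\mQ(N-\ell))$. This completes the proof.

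\end{document}
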